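# NEARLY TIGHT BREAKDOWN POINTS FOR COMMUNICATION-LIMITED MULTILINEAR MULTITASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task tensor linear regression, $K$ tasks with $m$ samples each learn the shared Tucker factors of their order-$N$ parameters in $\mathbb R^{d\times\cdots\times d}$. A recent method sends only $\tilde O(d)$ numbers per task and needs fewer samples per task as $K$ grows. This paper determines how far such guarantees can be extended when some tasks are faulty. We assume Gaussian inputs, fixed order $N\ge2$ and rank, bounded and well-conditioned parameters, a fixed positive noise level, and $2\le m\le d/\mathrm{polylog}\,d$. Protocols send $b\ge N$ bits per task and may use any number of tasks and rounds and unlimited computation. Up to logarithmic factors, the largest tolerable fraction of Byzantine tasks is the smaller of $1$ and

$$\max\Big\{\frac{mb}{d^N},\ \max_{1\le j\le N}\frac{m}{d^{(N-j)/2}}\min\Big(1,\frac{\sqrt b}{d^j}\Big)\Big\}.$$

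For $N\ge4$ this curve has flat steps, on which polynomially longer messages gain only logarithmic factors. Tolerating a small constant fraction takes $\Theta(d^N/m)$ bits per task, a length attained by an encoder that ignores the tensor structure. For $N\ge3$ and $b=\tilde O(d)$, even tasks that follow the protocol on outlying data raise the necessary number of tasks from $\tilde O(d^N/m^2)$ to $\tilde\Omega(d^{2N-2}/m^2)$. The lower bounds use no computational hardness assumption.

## 1 INTRODUCTION

Multi-task learning (MTL) lets tasks with little data pool their evidence about a common representation. When the parameters are tensors, the representation can be one small factor matrix per mode. It is then much smaller than any one parameter, which makes it attractive for distributed learning.

Anonymous (2026) develops this idea for multi-task tensor linear regression (MTTLR). Task $k$ observes

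$$y_i^k=\langle\mathcal A_i^k,\mathcal X_k^\star\rangle+\xi_{k,i},\qquad \mathcal X_k^\star=\mathcal S_k^\star\times_1U_1^\star\cdots\times_NU_N^\star,\qquad i\in[m],\tag{1}$$

with standard Gaussian inputs, independent $\mathcal N(0,\sigma^2)$ noise, and shared orthonormal factors $U_n^\star\in\mathbb R^{d\times r}$. At fixed rank, conditioning and noise, that work locates the factors from $K=\tilde O(d^N/m^2)$ tasks, each sending $\tilde O(d)$ numbers. It thus obtains two savings together: a task needs far fewer than $d$ samples, and it sends far fewer than $d^N$ numbers.

However, the analysis requires every task to obey (1), and it leaves guarantees under misspecification open. Outlier tasks are a standard form of misspecification in MTL (Tian et al., 2025). They are particularly relevant here, because small $m$ requires a very large population of tasks. This leads to the question:

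*How many faulty tasks can a protocol tolerate while keeping both savings?*

One might expect the answer to depend on how $b$ compares with the $O(d)$ unknowns in the factors. We show that it depends on how many modes a message can describe jointly. Under the assumptions in the abstract, our contributions are as follows.

- We determine the breakdown point at every message length $b\ge N$, up to logarithmic factors. The lower bound allows arbitrary interaction. The matching protocol uses one round and an exhaustive search at the server.
- We show that tolerating a constant fraction of Byzantine tasks requires $m=\Omega(\min\{d,d^N/b\})$, however large $K$ is. The length $b=\Theta(d^N/m)$ is optimal up to constants when the fraction is small.
- For $N\ge3$, we construct outlier distributions that hide all interactions among at most $j$ modes, for each $1\le j\le N-2$. At $b=\tilde O(d)$, the resulting lower bound on $K$ gains a factor $d$ for each hidden mode.

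| Faults | Fraction of faulty tasks | Number of tasks |
|---|---|---|
| None (Anonymous, 2026) | $0$ | $\tilde O(d^N/m^2)$ suffice |
| Outlier data (Theorem 3) | $\tilde\Theta(m/d)$ | $\tilde\Omega(d^{2N-2}/m^2)$ necessary |
| Random Byzantine (Theorem 2a) | $d^{\eta}\,m/d^{N/2}$ | $\exp(d^{\Omega(\eta)})$ necessary |
| Adaptive Byzantine (Theorem 2b) | $\tilde\Theta(m/d^{N/2})$ | no number suffices |

Table 1: Learning the factors with $\tilde\Theta(d)$ communication per task, for $N\ge3$ and $2\le m\le d^{1-\eta}$ with fixed $\eta>0$. The first row counts real numbers and the others count bits.

## 2 NOTATIONS AND PRELIMINARIES

We fix $N\ge2$, $r\ge1$, $\tau\ge\sqrt r$, $\sigma>0$ and an accuracy $\delta_0\in(0,1/2]$. Positive constants $c,C$ depend only on these and may change between lines. We assume $d\ge C$ and write $D=d^N$. Tildes hide powers of $\log d$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. For $S\subseteq[N]$, the unfolding $Z_{(S)}$ has its rows indexed by the modes in $S$. The matrix $X^\star_{(n)}$ concatenates the mode-$n$ unfoldings of all tasks.

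The class $\mathcal F$ consists of the parameters in (1) with $\max_k|\mathcal X_k^\star|\le\tau$ and $\sigma_r^2(X^\star_{(n)})\ge K$ for all $n$. Orthonormal factors $V=(V_1,\dots,V_N)$ are a *successful* estimate if

$$\delta(V,U^\star):=\max_n\|(I-V_nV_n^\top)U_n^\star\|\le\delta_0 .$$

Our bounds are expressed through

$$\alpha_j=\frac m{d^{(N-j)/2}},\qquad \gamma_0=\frac{mb}D,\qquad \gamma_j=\alpha_j\min\Big(1,\frac{\sqrt b}{d^j}\Big)\quad(1\le j\le N),$$

$$\gamma=\min\Big\{1,\max_{0\le j\le N}\gamma_j\Big\},\qquad \ell=\log(e/\gamma).$$

## 3 RELATED WORKS

**Robust MTL.** Tian et al. (2025), Huang et al. (2025) and Tian et al. (2026) study MTL with contaminated tasks. Toso et al. (2026) study federated representation learning with Byzantine clients. To our knowledge, this literature has no lower bound on the message length needed for robustness.

**Attacks on constrained messages.** Cheu et al. (2021) showed that a few dishonest users can cancel the signal in weakly informative, locally private messages. Acharya et al. (2021) developed this principle for non-interactive learning and testing of discrete distributions under bit constraints. Our attack is an interactive version of their idea. The main new step is to determine how informative any $b$-bit function of a regression dataset can be about each subset of the factors.

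**Resource lower bounds.** Braverman et al. (2016) give general communication bounds for distributed estimation. The closest work on tensors is Dudeja & Hsu (2024), which bounds products of sample size, passes and memory for tensor PCA at constant signal strength per sample. Those bounds can be met by adding samples. Our adaptive bound holds for every $K$, and our signal per task may be nearly linear in $d$. Pensia et al. (2026) prove single-pass memory bounds for non-Gaussian component analysis and robust mean estimation. Our outlier construction is in the spirit of moment matching (Diakonikolas et al., 2017), with subsets of modes in place of moments. Our repeated use of a gradient inequality follows Adamczak & Wolff (2015).

## 4 PROPOSED METHOD

We first specify the communication and fault models. We then give the protocol that matches our Byzantine lower bound.

### 4.1 PROPOSED MODEL

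In a *$b$-bit protocol*, tasks write bits on a public board. The board and the public coins determine who speaks next. Each bit may depend on the board, the public coins, and the speaker's data and private coins. No task writes more than $b$ bits in any execution. The server computes its estimate from the board and the coins available to it, and its broadcasts are free.

We consider three kinds of faults at rate $\varepsilon$.

- **Adaptive Byzantine.** An adversary who sees everything may take control of up to $\varepsilon K$ tasks during the execution.
- **Random Byzantine.** Each task is faulty independently with probability $\varepsilon$. Faulty tasks know the true factors and write arbitrary bits. They do not see the data of other tasks.
- **Outlier data.** All tasks follow the protocol. Independently with probability $\varepsilon$, a task's dataset is drawn from another law. This law may depend on the true factors but not on the protocol.

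**Definition 1.** *The breakdown point $\varepsilon^\star(m,b)$ is the supremum of the rates $\varepsilon\le 1$ for which, for some $K$, some $b$-bit protocol succeeds with probability at least $2/3$ for every parameter in $\mathcal F$ and every adaptive adversary.*

### 4.2 QUANTIZED MULTI-MODE MOMENTS

We use a sign quantizer similar to the mechanism of Duchi et al. (2018). To encode a vector $x$ with $b'$ bits and radius $B$, take fresh public standard Gaussian vectors $w_1,\dots,w_{b'}$. If $0<|x|\le B$, send independently $\epsilon_i=\operatorname{sign}\langle w_i,x\rangle$ with probability $(1+|x|/B)/2$, and its negative otherwise. In the remaining cases send fair signs. The decoded vector $\hat x=\sqrt{\pi/2}\,(B/b')\sum_i\epsilon_iw_i$ satisfies

$$\mathbb E[\hat x\mid x]=x\,\mathbf 1\{|x|\le B\},\qquad \big\|\langle \hat x-\mathbb E[\hat x\mid x],v\rangle\big\|_q\le CB\sqrt{q/b'}\,|v|,\tag{2}$$

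because the summands are independent and sub-Gaussian given $x$.

For a candidate $V$, let $P_S=\bigotimes_{n\in S}V_nV_n^\top$.

**Algorithm 1.** Choose $j\in\{0,\dots,N\}$ maximizing $\gamma_j$. Set $p=\lceil C\ell\rceil$, $B=Cp^2d^{(N+j)/2}$ and $m'=\lfloor m/2\rfloor$.

1. Each task computes $Z=m'^{-1/2}\sum_{i\le m'}y_i\mathcal A_i$, and likewise $Z'$ from its next $m'$ samples.
2. If $j=0$, it encodes $Z$ and $Z'$ with $\lfloor b/2\rfloor$ bits each. Its score is $Y_k(V)=\langle\hat Z,P_{[N]}\hat Z'\rangle$.
3. If $j\ge1$, let $S_n=\{n,\dots,n+j-1\}$ modulo $N$. The task encodes each $W_n=Z_{(S_n)}Z'^{\top}_{(S_n)}$ with $\lfloor b/N\rfloor$ bits. Its score is $Y_k(V)=\sum_n\langle\hat W_n,P_{S_n}\rangle$.
4. The server clips each score to $[-\lambda,\lambda]$, where $\lambda=Cp^5m/\gamma$. It maximizes the average clipped score over a $\delta_0/(2N\tau)$-net of size $e^{Cd}$.

The case $j=1$ uses the same kind of one-mode moment as the initialization of Anonymous (2026).

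## 5 THEORETICAL GUARANTEES

### 5.1 GUARANTEE OF ALGORITHM 1

**Theorem 1.** *Let $2\le m\le d$ and $b\ge N$. Suppose $\varepsilon\le c\gamma/\ell^5$ and $K\ge Cd\,\ell^{10}/\gamma^2$. For every parameter in $\mathcal F$ and every adaptive adversary at rate $\varepsilon$, Algorithm 1 succeeds with probability at least $1-e^{-d}$.*

**Benefit of MTL.** With $b\ge d^N/m$, a total of $O(d)$ tasks suffices at a small constant fault rate, even when $m=2$. The obstructions below are therefore caused by the limit on communication.

### 5.2 LOWER BOUND FOR BYZANTINE TASKS

**Theorem 2.** *There is a constant $C_0$ with the following property. Let $p\ge10$ be an integer, and suppose $m\le d/p^{C_0}$ and $p^{C_0}\gamma\le\varepsilon\le1/2$. For every $K$ and every $b$-bit protocol:*

*(a) For some parameter in $\mathcal F$, random Byzantine tasks at rate $\varepsilon$ can make the success probability at most $C/d+CKe^{-p}/\varepsilon$.*

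*(b) If $e^{-p}\le\varepsilon^2$, then for some parameter in $\mathcal F$ an adaptive adversary at rate $C\varepsilon$ can make it at most $1/2$.*

Taking $p=\max(10,\lceil2\ell\rceil)$ and $\varepsilon=p^{C_0}\gamma$ gives the upper inequality below, which is trivial if this $\varepsilon$ exceeds $1/2$.

**Corollary 1.** *For $2\le m\le d/\log^Cd$ and $b\ge N$,*

$$c\,\gamma/\ell^5\le\varepsilon^\star(m,b)\le C\gamma\,\ell^{C}.$$

**Communication Complexity.** We have $\gamma_j\le m/d$ for $1\le j\le N-2$, and $\gamma_j^2\le(m/d)(mb/D)$ for $j\ge N-1$. Hence $\gamma\le\max(m/d,\,mb/D)$. Theorem 2(b) with constant $p$ shows that tolerating any fixed rate $\varepsilon>0$ requires

$$m\ge c(\varepsilon)\min\{d,\ d^N/b\}.\tag{3}$$

For small fixed $\varepsilon$ and $2\le m<c(\varepsilon)d$, the optimal message length is thus $\Theta(d^N/m)$. The encoder with $j=0$ attains it while treating $Z$ as a plain vector.

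**Sample Complexity.** If $b\le d^{N-1}$, then (3) forces $m=\Omega(d)$. This is the order of the number of free parameters in one task's tensor, and adding tasks does not reduce it.

**Flat Steps.** For $j\ge1$ and $d^{2j}\le b\le\min\{d^{2j+1},d^{(N+j)/2}\}$, we have $\max_i\gamma_i=\alpha_j$. The message already describes the $j$-mode moments but is too short to profit from further modes. For example, when $N=5$,

$$\gamma=\begin{cases}m\sqrt b/d^3,&b\le d^2,\\ m/d^2,&d^2\le b\le d^3,\\ mb/d^5,&d^3\le b\le d^5/m.\end{cases}$$

**Short Messages.** At $b=\tilde\Theta(d)$ the breakdown point is $\tilde\Theta(m/d^{N/2})$. With $K=\tilde\Theta(d^N/m^2)$ as in Anonymous (2026), $\tilde O(\sqrt K)$ faulty tasks therefore defeat every protocol.

### 5.3 LOWER BOUND FOR OUTLIER DATA

**Theorem 3.** *Let $N\ge3$, $1\le j\le N-2$, $m\le d/\log^Cd$ and $\alpha_j\log^Cd\le\varepsilon\le1/2$. Suppose a $b$-bit protocol succeeds with probability at least $2/3$ throughout $\mathcal F$ under outlier data at rate $\varepsilon$. Then*

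$$K\ge\frac1{m^2\log^Cd}\min\Big\{\frac{d^{N+j+1}}b,\ \frac{d^{2N}}{b^2}\Big\}.$$

**Sample Complexity.** For $b=\tilde O(d)$ this gives $K=\tilde\Omega(d^{N+j}/m^2)$. At $j=N-2$, the per-task sample size $d^{N/2}/\sqrt K$ of the clean model must grow to $\tilde\Omega(\min\{d,\ d^{N-1}/\sqrt K\})$.

## 6 CONCLUSION

We determined the breakdown point of distributed MTTLR up to logarithmic factors, at fixed order, rank and positive noise and with fewer than $d/\mathrm{polylog}\,d$ samples per task. At a small constant fault rate, the optimal message length is $\Theta(d^N/m)$. Our lower bounds do not cover noiseless labels, and we do not claim that Theorem 3 is tight. They also do not address the milder misspecification in which every task has slightly perturbed factors. Attaining the whole curve with a polynomial-time server remains open.

# APPENDICES

Appendices A, B and C prove Theorems 1, 2 and 3. Appendix D states the known results that they use.

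## A PROOF OF THEOREM 1

For a task with vectorized parameter $X$, the vectors $Z$ and $Z'$ are independent, with

$$\mathbb EZ=\sqrt{m'}X,\qquad \Sigma:=\mathbb EZZ^\top=(|X|^2+\sigma^2)I+(m'+1)XX^\top .$$

Let $\operatorname{tr}_S$ denote the partial trace over the modes in $S$. Since $m\le d$,

$$\mathbb E|Z|^2\le CD,\qquad \mathbb E|W_n|^2=|\operatorname{tr}_{S_n}\Sigma|^2\le Cd^{N+j},$$

$$\mathbb E\langle W_n,P_{S_n}\rangle^2=\operatorname{tr}\big[((P_{S_n}\otimes I)\Sigma)^2\big]\le C(d^{N-j}+m^2).$$

These statistics are polynomials of degree at most four in Gaussian variables. By Lemma 5(a) and Markov's inequality, each encoded vector exceeds the radius $B$ with probability at most $e^{-p}$.

For $j\ge1$, Lemma 5(a) and (2) give

$$\|Y_k(V)\|_p\le Cp^{5/2}\big(m+d^{(N-j)/2}+d^{(N+j)/2}/\sqrt b\big).$$

For $j=0$, the score is a sum of $r^N$ products $\langle\hat Z,v\rangle\langle\hat Z',v\rangle$ with $|v|=1$. The two factors are independent, so $\|Y_k(V)\|_p\le Cp^5(m+D/b)$. By the choice of $j$, in both cases $\|Y_k(V)\|_p\le\lambda/e$.

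The unquantized score has mean $m'|P_{[N]}\mathcal X_k^\star|^2$ for $j=0$, and mean $m'\sum_n|(P_{S_n}\otimes I)\mathcal X_k^\star|^2$ for $j\ge1$. Let $\bar Y(V)$ be the average of these means over the tasks. Four errors separate the server's objective from $\bar Y(V)$:

- Exceeding the radius causes a bias of at most $C(m/\gamma)e^{-p/2}$, by Cauchy–Schwarz.
- Clipping causes a bias of at most $\lambda^{1-p}\max_k\|Y_k\|_p^p\le\lambda e^{-p}$.
- The sampling error is at most $C\lambda\sqrt{d/K}$ on the whole net with probability at least $1-e^{-d}$, by Hoeffding's inequality.
- The adversary changes the objective by at most $2\varepsilon\lambda$.

Under the hypotheses, these errors sum to at most $m'\delta_0^2/4$.

As operators on tensors, $I-P_S$ dominates each $I-V_nV_n^\top$ with $n\in S$, and is dominated by their sum. The definition of $\mathcal F$ therefore gives

$$m'\delta(V,U^\star)^2\le\bar Y(U^\star)-\bar Y(V)\le N^2\tau^2m'\delta(V,U^\star)^2 .$$

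Some net point has deficit $\bar Y(U^\star)-\bar Y(V)\le m'\delta_0^2/4$. The maximizer then has deficit at most $3m'\delta_0^2/4$, so it is successful. ∎

## B PROOF OF THEOREM 2

### B.1 THE HARD INSTANCE AND THE MAIN LEMMA

Let $u=(u_1,\dots,u_N)$ have the uniform law $\pi$ on $(S^{d-1})^N$, and put $\theta=\theta(u)=u_1\otimes\cdots\otimes u_N$. For $r=1$, take $\mathcal X_k^\star=s_k\theta$ with independent fair signs $s_k$.

For general $r$, use this instance on the first $d-r+1$ coordinates of each mode and add the known tensor $\sum_{i>d-r+1}e_i^{\otimes N}$. The result lies in $\mathcal F$. A task can simulate the additional input entries with private coins, and replacing $d$ by $d-r+1$ changes $\alpha_j$ and $\gamma_j$ by constant factors. It thus suffices to analyze rank-one data.

Success requires $|V_1^\top u_1|^2\ge3/4$. By Markov's inequality,

$$\text{an estimate independent of }u\text{ succeeds with probability at most }C/d.\tag{4}$$

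Write a dataset as $(A,y)$ with $A\in\mathbb R^{m\times D}$. Let $\mathbb P_u$ be its law, averaged over the sign, and let $\bar{\mathbb P}=\int\mathbb P_u\,d\pi$. Let $E_T$ integrate out the factors $u_n$ with $n\notin T$, and define

$$\Pi_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}E_T,\qquad \mathbb P_u^S=\Pi_S\mathbb P_u .$$

The $\Pi_S$ are the orthogonal projections of the Hoeffding decomposition of $L^2(\pi)$. In particular, $\mathbb P_u=\bar{\mathbb P}+\sum_{S\ne\emptyset}\mathbb P_u^S$.

Throughout this appendix, $p\ge10$ is an integer and

$$m/d\le p^{-C_0},\qquad mb/D\le p^{-C_0}.\tag{5}$$

We write $x\preceq x'$ for $x\le p^Cx'$. No constant $c$ or $C$ in the proof depends on $C_0$, which is chosen last. Since $10^{C_0}\le p^{C_0}\le d$, we may assume $d^Ce^{-cd/p^2}\le1$. Put

$$\beta_j=\frac{m\sqrt b}{d^{(N+j)/2}}+\frac{mb}D .$$

**Lemma 1.** *Assume (5). Let $|S|=j\ge1$ and $x\le1$.*

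*(i) If $j\le N-2$ and $x\ge p^C\alpha_j$, then for every $u$ the positive part of the measure $|\mathbb P_u^S|-x\bar{\mathbb P}$ has mass at most $Ce^{-p}$.*

*(ii) If $x\ge p^C\beta_j$, then every function $M$ of the dataset with at most $2^b$ values satisfies*

$$\int\sum_i\big(|\mathbb P_u^S(M=i)|-x\,\bar{\mathbb P}(M=i)\big)_+\,d\pi\le Ce^{-p}.\tag{6}$$

The conclusion of (i) also implies (6). We prove the lemma in Sections B.2–B.4.

### B.2 SECOND-MOMENT BOUNDS

Let $\rho=(1+\sigma^2)^{-1/2}$ and $z=\rho y$. The vector $z$ is standard Gaussian, whatever the factors and the sign. With probability at least $1-e^{-p}$, we have $m+|z|^2\le\bar m:=10mp$. The other values of $y$ contribute at most $2^Ne^{-p}$ to either part of Lemma 1.

By convexity of the positive part, **we may therefore condition on a fixed $y$ with $m+|z|^2\le\bar m$.** Until the end of Section B.4, $\mathbb E_0$ denotes expectation over a standard Gaussian $A$.

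For sign $+1$, the conditional density of $A$ with respect to the standard Gaussian is

$$L_u(A)=\zeta\, e^{-|y-A\theta|^2/2\sigma^2}=\sum_{\mathbf i\in\mathbb N^m}\rho^{|\mathbf i|}\,\mathsf h_{\mathbf i}(z)\,\mathsf h_{\mathbf i}(A\theta).$$

Here $\zeta=(1-\rho^2)^{-m/2}e^{|z|^2/2}\le e^{C\bar m}$, the $\mathsf h_{\mathbf i}$ are orthonormal Hermite polynomials of degree $|\mathbf i|$, and the expansion is Mehler's formula. Put $\bar L=\int L_u\,d\pi$. The parts of $L_u$ of degree $l$ satisfy

$$\mathbb E_0L_{u,l}L_{v,l}=w_l\langle\theta(u),\theta(v)\rangle^l,\qquad w_l=\rho^{2l}\sum_{|\mathbf i|=l}\mathsf h_{\mathbf i}(z)^2 .$$

For $0<s<1$, Mehler's formula also gives

$$\sum_{\mathbf i}s^{|\mathbf i|}\mathsf h_{\mathbf i}(z)^2=(1-s^2)^{-m/2}e^{s|z|^2/(1+s)}\le(1-s)^{-\bar m}.$$

The choices $s=l/(\bar m+l)$ and $s=\rho$ yield

$$w_l\le\min\big\{(e(\bar m+l)/l)^l,\ \rho^l(1-\rho)^{-\bar m}\big\}.\tag{7}$$

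We also use that the $l$-th moment of a coordinate of a uniform unit vector is zero for odd $l$ and at most $\min(1,l/d)^{l/2}$ for even $l$.

*Proof of Lemma 1(i).* Let $T\subseteq S$. The part of $E_TL_u$ of degree $l$ vanishes for odd $l$. For even $l$, its squared $L^2$ norm is at most $w_l\min(1,l/d)^{(N-j)l/2}$.

For $2\le l\le2p$, Lemma 5(a) and (7) bound its $L^p$ norm by $(p^C\alpha_j)^{l/2}$. Since $\alpha_j\le m/d$, the sum $G$ of these parts satisfies $\|G\|_p\preceq\alpha_j$. Thus $x_0=e\|G\|_p\le1$, and $\mathbb E_0(|G|-x_0)_+\le e^{-p}$.

Since $N-j\ge2$, the parts with $l>2p$ have total squared norm at most

$$\sum_{2p<l\le d/100}\Big(\frac{e(\bar m+l)}d\Big)^l+\sum_{l>d/100}\rho^l(1-\rho)^{-\bar m}\le e^{-2p}.$$

Hence $\mathbb E_0(|E_TL_u-1|-2^{-N-1}x)_+\le2e^{-p}$.

Integrating out any factor averages the sign, so $\mathbb P_u^S$ has density $L^S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}(E_TL_u-1)$. Therefore

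$$(|L^S|-x\bar L)_+\le\sum_{T\subseteq S}(|E_TL_u-1|-2^{-N-1}x)_++(1/2-\bar L)_+ .$$

The last term is controlled by the case $T=\emptyset$. Taking expectations proves (i). ∎

For $g\in L^\infty(\pi)$, define

$$H_g(A)=\int g(u)L_u(A)\,d\pi,\qquad a_g=\|g\|_1+e^{-p}.$$

Call $g$ *admissible* if $|g|\le1$, $g=\Pi_Sg$, and $g$ is even in every $u_n$.

**Lemma 2.** *Every admissible $g$ satisfies $\mathbb E_0(H_g^2+|\nabla H_g|^2)\preceq a_g^2\,m^2/d^{N+j}$. Moreover, $\mathbb E_0((\bar L-1)^2+|\nabla\bar L|^2)\preceq m^2/D$.*

*Proof.* Let $u,v\sim\pi$ be independent and put $t=\langle\theta(u),\theta(v)\rangle$. The first expectation equals $\sum_l(l+1)w_lI_l$, where $I_l=\mathbb E[g(u)g(v)t^l]$. Only even $l\ge2$ contribute.

Put $q=p/(p-1)$, so that $\|g\|_q\le\|g\|_1^{1-1/p}\le ea_g$. We claim that

$$I_l\le(lp^2/d)^j\,\|t^l\|_p\,\|g\|_q^2 .$$

If $lp^2>d$, this follows from Hölder's inequality. Otherwise, expand $g=\sum_ig_i$ by total spherical-harmonic degree. Admissibility forces degree at least two in each mode of $S$, so $i\ge2j$. Lemma 6 gives

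$$I_l\le\mathbb Et^l\sum_{i\ge2j}(l/d)^{i/2}\|g_i\|_2^2\le\mathbb Et^l\,(lp^2/d)^j\sum_ip^{-i}\|g_i\|_2^2,$$

and Lemma 5(b) proves the claim.

Since $\|t^l\|_p\le\min(1,lp/d)^{Nl/2}$, both assertions of the lemma now follow from

$$\sum_{l\ge2}l^{N+1}w_l\min(1,lp/d)^{Nl/2}\preceq m^2/D .$$

To verify this, use (7). For $l\le d/(100p)$, the summand is at most

$$l^{N+1}2^{2-l}\Big(\frac{e(\bar m+l)p}d\Big)^2\Big(\frac{lp}d\Big)^{N-2},$$

and these terms sum to $\preceq m^2/D$. By the second bound in (7), the remaining terms sum to at most $e^{-cd/p}\le1/D$. ∎

### B.3 DERIVATIVES OF THE POSTERIOR

A message chooses among $2^b$ test functions after seeing the data. To control this choice, we need derivative bounds that hold for all test functions at once.

A standard net argument shows that the event

$$\mathcal G=\{\max_u|A\theta(u)|\le C_1\sqrt d\}$$

has Gaussian probability at least $1-e^{-d}$ for a suitable constant $C_1$.

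We first modify the likelihood far out in its tail. Let $R=c_1\sqrt d$, with $c_1$ small in terms of $C_1$, $N$ and $\sigma$. Choose a smooth function $\chi$ on $[0,\infty)$ with $\chi(s)=s$ on $[0,R]$, $0\le\chi'\le1$ and $\chi\le2R$. Set

$$\phi(w)=\sigma^{-2}\int_0^{|w|}\chi(s)\,ds,\qquad \tilde L_u=\zeta e^{-\phi(y-A\theta)},\qquad \tilde H_g=\int g\tilde L_u\,d\pi.$$

The function $\phi$ is convex, with $|\nabla\phi|\le2R/\sigma^2$ and $\|\nabla^2\phi\|\le\sigma^{-2}$. The two likelihoods differ only where $|y-A\theta|>R$. Since $\zeta\le e^{C\bar m}$, uniformly in $A$ and $u$,

$$|\tilde L_u-L_u|+|\nabla\tilde L_u-\nabla L_u|\le e^{-cd}.\tag{8}$$

Let $\nu=\nu_A$ be the probability measure proportional to $\tilde L_u(A)\,\pi(du)$. Define

$$F_g(A)=\nu(g)=\tilde H_g/\tilde H_1,\qquad \Phi_g=F_{|g|}+e^{-p}.$$

**Lemma 3.** *There is a bounded function $\Lambda(A)$ with $\|\Lambda\|_{8p^2}\preceq m/D$ such that, for all $A$ and all $|g|\le1$,*

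$$|\nabla\Phi_g|\le\sqrt\Lambda\,\Phi_g,\qquad \|\nabla^2F_g\|\le\Lambda\,\Phi_g .$$

*Proof.* Fix $A\in\mathcal G$. In steps (i)–(iv), $L^q$ norms refer to $\nu$.

*(i) Curvature.* Along a unit-speed geodesic of $(S^{d-1})^N$, each of $\theta'$ and $\theta''$ is a sum of rank-one tensors whose norms total at most $N$. Hence $|A\theta'|$ and $|A\theta''|$ are at most $NC_1\sqrt d$. By convexity of $\phi$, the second derivative of $\phi(y-A\theta)$ is at least

$$-(2R/\sigma^2)NC_1\sqrt d\ge-d/4.$$

The Ricci curvature is $d-2$, so Lemma 7 gives

$$\|f-\nu f\|_{4p}\preceq d^{-1/2}\big\||\nabla_uf|\big\|_{4p}.\tag{9}$$

This argument remains valid if $y$ is replaced by any vector.

*(ii) Fluctuations.* Write $u_T=\bigotimes_{n\in T}u_n$. We claim that for nonempty $T$ and every tensor $w$,

$$\|\langle w,u_T-\nu u_T\rangle\|_{4p}\preceq d^{-|T|/2}|w|.\tag{10}$$

The squared gradient of $\langle w,u_T\rangle$ is at most $\sum_{n\in T}\sum_i\langle w_{n,i},u_{T\setminus n}\rangle^2$, where the $w_{n,i}$ are the slices of $w$ along mode $n$. For $|T|=1$, this and (9) give (10).

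For larger $T$, flip the signs of $u_n$ and of one factor in $T\setminus n$. This preserves $\theta$, and hence $\nu$, but negates $u_{T\setminus n}$. Thus $\nu u_{T\setminus n}=0$. Induction, Minkowski's inequality in $L^{2p}$, and (9) prove (10).

Next put $\psi=\nabla\phi(y-A\theta)\in\mathbb R^m$. It is $C\sqrt d$-Lipschitz in $u$, so (9) gives

$$\|\langle a,\psi-\nu\psi\rangle\|_{4p}\preceq|a|\qquad(a\in\mathbb R^m).\tag{11}$$

*(iii) Means.* Replace $y$ by $sy$ for $0\le s\le1$, obtaining $\nu_s$ and $\psi_s$. At $s=0$, the symmetry $u_1\mapsto-u_1$ makes the means of $\theta$ and $\psi_0$ zero. Moreover,

$$\partial_s\,\nu_s(f_s)=\nu_s(\partial_sf_s)-\operatorname{Cov}_{\nu_s}(f_s,\langle y,\psi_s\rangle).$$

Apply this to unit linear functionals of $\theta$ and $\psi_s$, and integrate over $s$. By (10), (11) and $|y|^2\preceq m$,

$$|\nu\theta|\preceq\sqrt{m/D},\qquad |\nu\psi|\preceq\sqrt m .$$

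*(iv) Scores.* Let $W\in\mathbb R^{m\times D}$ with $|W|=1$. The first two derivatives of $\log\tilde L_u$ in direction $W$ are

$$v=\psi^\top W\theta,\qquad v'=-(W\theta)^\top\nabla^2\phi(y-A\theta)\,(W\theta).$$

Applying (10) to the rows of $W$ and (11) to coordinates gives $\||W(\theta-\nu\theta)|\|_{4p}\preceq D^{-1/2}$ and $\||\psi|\|_{4p}\preceq\sqrt m$. Also,

$$v-(\nu\psi)^\top W\nu\theta=\psi^\top W(\theta-\nu\theta)+(\psi-\nu\psi)^\top W\nu\theta .$$

With $\dot v=v-\nu v$, it follows that

$$\|\dot v\|_{2p}^2+\|v'\|_p\preceq m/D.\tag{12}$$

*(v) Conclusion.* For every $A$, differentiation gives

$$\partial_WF_g=\nu(g\dot v),\qquad \partial_W^2F_g=\nu\big(g\,[\dot v^2-\nu(\dot v^2)+v'-\nu v']\big).$$

For any function $f$ of $u$, Hölder's inequality gives

$$\nu|gf|\le(\nu|g|)^{1-1/p}\|f\|_{L^p(\nu)}\le e\,\Phi_g\|f\|_{L^p(\nu)}.$$

By (12), we may take $\Lambda=p^Cm/D$ on $\mathcal G$. Outside $\mathcal G$ we still have $|v|\le C\sqrt d$ and $|v'|\le C$, so we may take $\Lambda=Cd$. This adds at most $Cd\,e^{-d/(8p^2)}\le1/D$ to the Gaussian $L^{8p^2}$ norm. ∎

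### B.4 FROM DERIVATIVES TO MESSAGES

**Lemma 4.** *Any family of at most $2^b$ admissible functions $g_i$ satisfies*

$$\big\|\max_i|F_{g_i}|/a_{g_i}\big\|_{2p}\preceq\beta_j.$$

*Proof.* Put $\eta=m/d^{(N+j)/2}$ and $a_i=a_{g_i}$. We first bound medians. Fix an admissible $g$ and note that $\mathbb E_0H_{|g|}=\|g\|_1$. By Lemma 2, (8) and Markov's inequality, the following hold together with probability greater than $1/2$:

$$\tilde H_1\ge\tfrac12,\qquad|\nabla\tilde H_1|\le1,\qquad\tilde H_{|g|}\le Ca_g,\qquad|\tilde H_g|+|\nabla\tilde H_g|\preceq a_g\eta .$$

By the quotient rule,

$$\operatorname{med}\Phi_g\le Ca_g,\qquad|\operatorname{med}F_g|+\operatorname{med}|\nabla F_g|\preceq a_g\eta .$$

We now apply Lemma 8 three times.

First take $f_i=\log\Phi_{g_i}$ and exponent $8p^2$. By Lemma 3, the maximal deviation from the medians has norm at most $p^C\sqrt{mb/D}\le1/e$. Hence $\max_i\Phi_{g_i}/a_i\le C$ outside an event of probability $e^{-8p^2}$. This maximum never exceeds $2e^p$, so

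$$\big\|\max_i\Phi_{g_i}/a_i\big\|_{4p}\le C .$$

Next take $f_i=|\nabla F_{g_i}|/a_i$, whose gradient has norm at most $\Lambda\Phi_{g_i}/a_i$. Hölder's inequality and the previous display give

$$\big\|\max_i|\nabla F_{g_i}|/a_i\big\|_{2p}\preceq\eta+\sqrt b\,m/D .$$

Finally take $f_i=F_{g_i}/a_i$. The resulting bound is $\preceq\sqrt b\,\eta+bm/D=\beta_j$. ∎

*Proof of Lemma 1(ii).* Let $\mathcal U_i$ be the set of $u$ with $|\mathbb P_u^S(M=i)|>x\bar{\mathbb P}(M=i)$. Define

$$g_i=2^{-N}\Pi_S\big[\mathbf 1_{\mathcal U_i}\operatorname{sign}\mathbb P_u^S(M=i)\big].$$

Since $\mathbb P_u$ is even in every factor, $g_i$ is admissible. Also $\|g_i\|_1\le\pi(\mathcal U_i)$. Self-adjointness of $\Pi_S$ and evenness of $g_i$ give

$$\sum_i\int_{\mathcal U_i}|\mathbb P_u^S(M=i)|\,d\pi=2^N\,\mathbb E_0H_{g_{M(A)}}(A).$$

By (8), $|H_g-\bar LF_g|\le2e^{-cd}$. By Lemma 4, all the inequalities $2^N|F_{g_i}|\le xa_{g_i}$ hold outside an event of probability $e^{-2p}$. That event contributes at most $Ce^{-p}$, because $|F_g|\le1$ and $\|\bar L\|_2\le2$. The displayed quantity is therefore at most

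$$x\sum_i\bar{\mathbb P}(M=i)\,\pi(\mathcal U_i)+Ce^{-p}.$$

Subtracting the first term gives (6). ∎

### B.5 THE ATTACK

The hypotheses of Theorem 2 imply (5). For $1\le j\le N-2$ we have $\min(\alpha_j,\beta_j)\le2\gamma$. For $j\ge N-1$ we have $b\le D\le d^{2j}$, so $\beta_j\le2\gamma$. Hence (6) holds for every nonempty $S$ with $x=2^{-N-1}\varepsilon$. Summing over $S$, every function $M$ with at most $2^b$ values satisfies

$$\int\sum_i\big(\mathbb P_u(M=i)-(1+\varepsilon/2)\,\bar{\mathbb P}(M=i)\big)_+\,d\pi\le Ce^{-p}.\tag{13}$$

Fix the protocol's coins and $u$. For a partial transcript $t$, let the *cell* $\mathcal C_k(t)$ be the set of datasets on which an honest task $k$ would have written its bits in $t$. Call a cell $\mathcal C$ *heavy* if $(1-\varepsilon)\mathbb P_u(\mathcal C)>\bar{\mathbb P}(\mathcal C)$.

Set $h_k(t)=(1-\varepsilon)\mathbb P_u(\mathcal C_k(t))$ if no cell of task $k$ along $t$, including the current one, is heavy. Otherwise set $h_k(t)=0$. Put

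$$f_k(t)=\bar{\mathbb P}(\mathcal C_k(t))-h_k(t)\ge0 .$$

The adversary acts as follows.

1. Initially, each task is faulty independently with probability $\varepsilon$.
2. An honest task is taken over just before it writes a bit that would make its cell heavy.
3. A faulty task $k$ speaking at $t$ writes $a\in\{0,1\}$ with probability proportional to $f_k(ta)$.

**The transcript is independent of $u$.** We claim that the probability of reaching $t$ with honest set $H$ is

$$\prod_{k\in H}h_k(t)\prod_{k\notin H}f_k(t),\tag{14}$$

and that, given this event, the honest datasets are independent with laws $\mathbb P_u(\cdot\mid\mathcal C_k(t))$.

This holds initially, where $h_k=1-\varepsilon$ and $f_k=\varepsilon$. When task $k$ speaks, only its factor changes. The weight that stays honest and writes $a$ is $h_k(ta)$. The remaining weight, whether already faulty or newly taken over, is

$$\bar{\mathbb P}(\mathcal C_k(t))-h_k(t0)-h_k(t1)=f_k(t0)+f_k(t1).$$

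Rule 3 divides this weight as (14) requires, which proves the claim.

Summing (14) over $H$ gives $\prod_k\bar{\mathbb P}(\mathcal C_k(t))$, which does not depend on $u$. By (4), the average success probability is at most $C/d$.

**Takeovers are rare.** By (14), the probability that rule 2 takes over task $k$ is at most the probability that $k$ reaches a heavy cell in the following fault-free execution: its data have law $\mathbb P_u$, and all other datasets have law $\bar{\mathbb P}$.

Fix the other datasets, whose law does not involve $u$. The transcript is then a function $M$ of task $k$'s data with at most $2^b$ values. Let $\mathcal V$ be the set of datasets that reach a heavy cell. It is a disjoint union of heavy cells, so $\bar{\mathbb P}(\mathcal V)\le(1-\varepsilon)\mathbb P_u(\mathcal V)$ and

$$\tfrac\varepsilon2\,\mathbb P_u(\mathcal V)\le\mathbb P_u(\mathcal V)-(1+\varepsilon/2)\,\bar{\mathbb P}(\mathcal V).$$

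The set $\mathcal V$ is also a union of level sets of $M$. By (13), the takeover probability, averaged over $u$, is at most $Ce^{-p}/\varepsilon$.

**Conclusion.** For part (a), omit rule 2. A faulty task then needs only $u$, the public information and its own coins. The execution changes with probability at most $CKe^{-p}/\varepsilon$.

For part (b), the expected number of faulty tasks is at most $K(\varepsilon+Ce^{-p}/\varepsilon)\le C'\varepsilon K$. Let the adversary stop corrupting when it would exceed $4C'\varepsilon K$ tasks. This happens with probability at most $1/4$, so the success probability is at most $1/4+C/d\le1/2$.

Both bounds are averages over $u$ and the signs. Each therefore holds for some fixed parameter in $\mathcal F$. ∎

## C PROOF OF THEOREM 3

Use the instance of Section B.1, with $p=\lceil4N\log d\rceil$ and $\beta=\beta_{j+1}$. If $p^{C_0}\beta>1$, the asserted bound on $K$ is at most one for large $C$. Otherwise (5) holds.

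Define the signed measure

$$\mathbb O_u=\bar{\mathbb P}-\frac{1-\varepsilon}\varepsilon\sum_{1\le|S|\le j}\mathbb P_u^S ,$$

which has total mass one. By Lemma 1(i) with $x=2^{-N}\varepsilon$, its negative part has mass at most $Ce^{-p}/\varepsilon$. Take its normalized positive part as the outlier law. This law does not depend on the protocol.

Each dataset then has law

$$\mathbb P_u'=\bar{\mathbb P}+(1-\varepsilon)\sum_{|S|>j}\mathbb P_u^S+\Delta_u,$$

where $\Delta_u$ has total variation at most $Ce^{-p}$. Since $\beta_{|S|}\le\beta$ for $|S|>j$, Lemma 1(ii) provides $x\preceq\beta$ such that every $M$ with at most $2^b$ values satisfies

$$\int\sum_i\big(|\mathbb P'_u(M=i)-\bar{\mathbb P}(M=i)|-x\bar{\mathbb P}(M=i)\big)_+\,d\pi\le Ce^{-p}.$$

For $a,a'\ge0$,

$$(\sqrt a-\sqrt{a'})^2\le4x^2a'+2(|a-a'|-xa')_+ .$$

Indeed, bound the left side by $(a-a')^2/a'$ when $|a-a'|\le2xa'$, and by $|a-a'|$ otherwise. Since $e^{-p}\le\beta^2$, the squared Hellinger distance between the two laws of $M$ is $\preceq\beta^2$ on average over $u$.

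Now let all tasks have law $\bar{\mathbb P}$, and change the law of one task to $\mathbb P_u'$. Given the coins and the other datasets, the transcript is such a function $M$. By convexity, the same bound holds for the two transcript laws.

By Lemma 9, changing all $K$ tasks gives average squared Hellinger distance $\preceq K\beta^2$. By (4), success with probability $2/3$ requires average total variation distance at least $1/2$. Hence $K\ge p^{-C}\beta^{-2}$, which is the stated bound. ∎

## D TECHNICAL LEMMAS

**Lemma 5** (Hypercontractivity).

*(a) (Janson, 1997.) A scalar or Hilbert-valued polynomial $f$ of degree $l$ in Gaussian variables satisfies $\|f\|_q\le(q-1)^{l/2}\|f\|_2$ for $q\ge2$.*

*(b) (Beckner, 1992.) Let $g=\sum_ig_i$ be the expansion of a function on a sphere by harmonic degree. For $1<q\le2$,*

$$\sum_i(q-1)^i\|g_i\|_2^2\le\|g\|_q^2.$$

*By tensorization, the same holds on products of spheres with $i$ the total degree.*

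**Lemma 6** (Funk–Hecke formula; see Dai & Xu, 2013). *Let $l$ be even. On harmonics of even degree $i\le l$, the kernel $\langle u,v\rangle^l$ on $S^{d-1}$ with uniform probability measure has eigenvalue*

$$\mu_{l,i}=\frac{l!\,\Gamma(d/2)}{2^l\,((l-i)/2)!\,\Gamma((l+i+d)/2)}.$$

*Its other eigenvalues vanish. In particular, $\mu_{l,i+2}/\mu_{l,i}=(l-i)/(l+i+d)$, so $\mu_{l,i}\le(l/d)^{i/2}\mu_{l,0}$.*

**Lemma 7** (Bakry & Émery, 1985; Aida & Stroock, 1994). *Let $\nu\propto e^{-V}$ be a probability measure on a compact connected Riemannian manifold without boundary, with $V$ smooth. If $\mathrm{Ric}+\mathrm{Hess}\,V\ge\varkappa>0$, then for $q\ge2$,*

$$\|f-\nu f\|_q\le C\sqrt{q/\varkappa}\,\big\||\nabla f|\big\|_q .$$

**Lemma 8** (Gaussian maximal inequality). *Let $f_1,\dots,f_J$ be Lipschitz functions of a standard Gaussian vector $A$. For $q\ge1$,*

$$\big\|\max_i|f_i-\operatorname{med}f_i|\big\|_q\le C\sqrt{q+\log J}\,\big\|\max_i|\nabla f_i|\big\|_q .$$

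*Proof.* For convex $\Psi$ and an independent copy $A'$, the Maurey–Pisier inequality (Pisier, 1986) states that

$$\mathbb E\Psi(f(A)-\mathbb Ef)\le\mathbb E\Psi\big(\tfrac\pi2\nabla f(A)A'\big).$$

Take $\Psi(x)=\max_i|x_i|^q$. Given $A$, the right side involves $J$ centered Gaussians with standard deviations at most $\frac\pi2\max_i|\nabla f_i(A)|$. A union bound proves the inequality with means in place of medians. Finally, $|\mathbb Ef_i-\operatorname{med}f_i|\le2\,\mathbb E|f_i-\mathbb Ef_i|$. ∎

**Lemma 9** (Jayram, 2009; Braverman et al., 2016). *Consider a deterministic blackboard protocol with $K$ independent inputs and two input laws $\mathbb P_0,\mathbb P_1$. For $a\in\{0,1\}^K$, let $\mathbb T_a$ be the transcript law when input $k$ has law $\mathbb P_{a_k}$. With an absolute constant $C$, the Hellinger distance $\mathrm H$ satisfies*

$$\mathrm H^2(\mathbb T_{\mathbf 0},\mathbb T_{\mathbf 1})\le C\sum_{k=1}^K\mathrm H^2(\mathbb T_{\mathbf 0},\mathbb T_{e_k}).$$
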